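\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{argmax}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\noindent A short proof that the rodeo kernel density classifier attains the Bayes error rate
\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

\noindent
A kernel density classifier can adapt to the variables that matter for each class if its bandwidths are chosen separately for each class, coordinate and test point. Chen and Chang choose them by the rodeo, and their main theorem says that the error rate converges to the Bayes error rate with probability one. Their analysis goes through convergence rates for smooth, sparse densities. We give a short, self-contained proof that needs neither these rates nor the orders of the selected bandwidths. It uses one estimate for the number of observations in a box, and the analysis of the rodeo is then deterministic. Sparsity is not required, the densities may vanish, and smoothness is replaced by a condition that every almost everywhere continuous density satisfies.

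\section{Introduction}

The Bayes rule has the smallest error rate in a multiple-class classification problem, but it depends on unknown class densities. It has been known since \citet{vanryzin} that consistent density estimates can take their place; see also \citet{dgl}. When the estimates use data-driven bandwidths, the work lies in showing that these bandwidths do not spoil consistency.

\citet{cc19,cc22} select the bandwidths by the rodeo, a greedy procedure due to \citet{lw} for regression and to \citet{llw} for densities. It shrinks each bandwidth for as long as the corresponding derivative of the estimate is significant. Theorem 2.1 of \citet{cc22} states that the resulting classifier attains the Bayes error rate with probability one. Their Section 2.4 bounds the excess error by the $L_1$ errors of the density estimates and the errors of the class proportions. It then uses an expansion in second derivatives, with rate $n_y^{-2/(4+r_y)}$ for a class with $n_y$ observations and $r_y$ relevant variables, and an iterated-logarithm bound. The details are deferred to a supplement that we have not seen, and we know of no other proof.

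Such rates rest on locating the bandwidths at which the rodeo stops. This is the difficult part of the analyses of \citet{llw} and \citet{nguyen}. It calls for Taylor expansions, lower bounds on derivatives of the density, and concentration of the test statistics along the path; see also \citet{nlr}.

Our goal is to remove that step. For a class with $m$ observations, all bandwidths tend to zero by construction, so the only danger is that their product becomes too small. We show that where the density is positive, the test cannot take the product below $(\log m)/m$. Where the density is zero, the product may go lower, but the last two successful tests of one coordinate then force the estimate to be small.

Several ingredients are borrowed. The level $(\log m)/m$ is imposed as an extra stopping rule by \citet{nguyen}, whereas here the algorithm is unchanged. Handling a data-driven bandwidth by a bound that is uniform in the bandwidth is the approach of \citet{em} and, at a fixed point, of \citet{de}. Our counting lemma is an elementary bound of that kind, proved with the maximal inequality of \citet{ville}. Removing a few terms from a self-normalized sum by the Cauchy--Schwarz inequality is also a standard device \citep[see][]{shao}.

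We describe the classifier in Section 2.1 and the bandwidth selection in Section 2.2. The theorem is stated in Section 2.3. Its complete proof is in the Supplementary, which follows the Summary.

\section{Kernel Density Classifier with Rodeo Bandwidths}

\subsection{Nonparametric classifier}

The training data are the first $n$ terms of an i.i.d.\ sequence of pairs in $\mathbb{R}^d\times\{1,\dots,c\}$. Class $y$ has probability $p_y>0$, density $f_y$, and $n_y$ training observations. Let $\hat p_y=n_y/n$, and let $\hat f_y$ be the rodeo estimate of $f_y$, defined below. The classifier is
\begin{equation}\label{rule}
\hat y(x)=\argmax_{y}\ \hat p_y\hat f_y(x),
\end{equation}
with ties broken by any measurable rule. Its error rate given the training data is $L_n$. The Bayes rule maximizes $p_yf_y(x)$, and its error rate is $L^\star$.

\subsection{Bandwidth selection}

Fix one class, with density $f$ and observations $X_1,\dots,X_m$, and fix a point $x$. Let $\phi$ be the standard normal density on $\mathbb{R}^d$, and let $\psi_j(u)=(u_j^2-1)\phi(u)$. For a bandwidth vector $h$ and a function $g$, put
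\[
U_i=\Big(\frac{X_{ik}-x_k}{h_k}\Big)_{k=1}^d,\qquad
S_h(g)=\sum_{i=1}^m g(U_i),\qquad N_h=m\,h_1\cdots h_d .
\]
The Gaussian kernel estimate of $f(x)$ is $S_h(\phi)/N_h$. Its derivative $Z_j$ with respect to $h_j$ is the average of the numbers
\[
Z_{ji}=\frac{\psi_j(U_i)}{h_j\,(h_1\cdots h_d)},\qquad i=1,\dots,m.
\]
The variance of $Z_j$ is estimated by $s_j^2=v_j^2/m$, where $v_j^2$ is the sample variance of these numbers \citep{cc19}.

The parameters of the rodeo are $\gamma\in(0,1)$, $c_0>0$, and a sequence $c_m=O(\log m)$, understood to be bounded away from zero. The default is $c_m=\log m$. The procedure is as follows.

\smallskip
\noindent{\it Step 1.} Set every $h_j$ equal to $h_0=c_0/\log\log m$, and call every coordinate active.

\noindent{\it Step 2.} Sweep through the active coordinates in order. If $|Z_j|>s_j\sqrt{2\log(mc_m)}$, shrink $h_j$ to $\gamma h_j$. Otherwise make $j$ inactive.

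\noindent{\it Step 3.} Repeat Step 2 until no coordinate is active. With $\hat h$ the final vector, return $\hat f(x)=S_{\hat h}(\phi)/N_{\hat h}$.
\smallskip

We need only one property of the test. With $\tau=2\log(mc_m)$, a successful test gives $S_h(\psi_j)^2>\tau\{S_h(\psi_j^2)-S_h(\psi_j)^2/m\}$, whether $v_j^2$ has divisor $m$ or $m-1$. For large $m$ we have $1/\tau+1/m\le 1/\log m$. Hence, whenever coordinate $j$ is shrunk at $h$,
\begin{equation}\label{test}
S_h(\psi_j)^2>(\log m)\,S_h(\psi_j^2).
\end{equation}

\subsection{Asymptotic properties}

A \emph{box} is a closed rectangle with sides parallel to the axes, and $|B|$ is its volume. We assume that each class density $f$ satisfies, for almost every $x$,
\begin{equation}\label{D}
\frac1{|B|}\int_B f\longrightarrow f(x)
\quad\text{as the diameter of a box $B$ centered at $x$ tends to $0$.}
\tag{D}
\end{equation}

\citet{cc22} do not list regularity conditions in their statement, but their error bound involves the second derivatives of the densities. Condition \eqref{D} is much weaker, since it holds at every point of continuity. In particular, it covers smooth densities and their products with uniform densities in the irrelevant variables.

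Although the proof does not use this, \eqref{D} also holds almost everywhere whenever $f(1+\log^+f)^{d-1}$ is locally integrable \citep{jmz}. This includes all locally bounded densities, and all densities when $d=1$. We make no claim for densities that violate \eqref{D}.

\begin{thm}\label{main}
With probability one, as $\min_y n_y\to\infty$, the label \eqref{rule} is eventually a Bayes label at almost every $x$, and
\[
L_n-L^\star\longrightarrow 0 .
\]
\end{thm}

\section{Summary}

The rodeo classifier attains the Bayes error rate because its initial bandwidth tends to zero and its test is self-normalized, as expressed by \eqref{test}. The conclusion therefore holds whether or not the class densities are sparse, and whether or not the relevant variables are correctly identified. Smoothness and sparsity remain important for convergence rates and for planning sample sizes, which are not part of the theorem and are not treated here.

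\appendix
\renewcommand{\thesection}{S}
\section{Supplementary: Proof of Theorem \ref{main}}

In Sections S.1 and S.2, $X_1,X_2,\dots$ are i.i.d.\ with a density $f$ that satisfies \eqref{D} almost everywhere. We write $a=f(x)$ and $\|u\|=\max_k|u_k|$. The letter $C$ denotes constants that depend only on $d$, $\gamma$ and $a$. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds a level $b>0$ with probability at most $1/b$.

\subsection{Counting observations in boxes}

For $t\in(0,\infty)^d$, let $Q_t=\prod_k[-t_k,t_k]$.

\begin{lem}\label{count}
For almost every $x$, the following holds with probability one. For each $\epsilon>0$ and all large $m$,
\begin{equation}\label{eq:count}
\big|S_h(1_{Q_t})-aN_h|Q_t|\big|\le\epsilon\big(N_he^{\|t\|^2/4}+\log m\big)
\end{equation}
simultaneously for all $h\in(0,h_0]^d$ and $t\in(0,\infty)^d$.
\end{lem}

\begin{proof}
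All boxes $B$ below are centered at $x$. Let $M(B)=\#\{i\le m:X_i\in B\}$ and $\mu(B)=\int_Bf$. For the box with half-sides $h_kt_k$, we have $M(B)=S_h(1_{Q_t})$ and $m|B|=N_h|Q_t|$. Fix a rational $\eta\in(0,1)$. By \eqref{D}, there is a cube $B_0$ of half-side $\delta\le1/2$ such that $|\mu(B)-a|B||\le\eta|B|$ for all $B\subset B_0$.

\smallskip
\noindent{\it Boxes inside $B_0$.}
Since $e^s\le1+s+s^2$ for $|s|\le1$, the two sequences $\exp\{\pm\eta(M(B)-m\mu(B))-\eta^2m\mu(B)\}$ are supermartingales in $m$. By Ville's inequality,
\[
\Delta(B)=\sup_{m\ge0}\big\{|M(B)-m\mu(B)|-\eta m\mu(B)\big\}
\]
satisfies $P(\Delta(B)>z)\le2e^{-\eta z}$. Call $B$ a grid box if its half-sides belong to $\{\delta,\delta e^{-\eta},\delta e^{-2\eta},\dots\}$. The sum of $|B|^{\eta^2}$ over grid boxes is a product of convergent geometric series. Take $z=\eta\log(1/|B|)$. By the Borel--Cantelli lemma, there is an almost surely finite $T$ with $\Delta(B)\le\eta\log(1/|B|)+T$ for every grid box. Thus, for large $m$,
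\begin{equation}\label{small}
\big|M(B)-am|B|\big|\le C\eta\,(m|B|+\log m)
\end{equation}
for all grid boxes of volume at least $m^{-2}$.

Monotonicity of $M$ extends \eqref{small} to all $B\subset B_0$, with a larger $C$. Indeed, if $|B|\ge1/m$, then $B$ lies between two such grid boxes whose volumes have ratio $e^{\eta d}\le1+C\eta$. If $|B|<1/m$, enlarge $B$ inside $B_0$ to volume $1/m$; this shows that both $M(B)$ and $am|B|$ are at most $a+C\eta(1+\log m)$. Since $|Q_t|\le Ce^{\|t\|^2/4}$, a small enough $\eta$ gives \eqref{eq:count} for boxes inside $B_0$.

\smallskip
\noindent{\it Other boxes.}
Here a crude bound is enough. Put $w_i(x)=\prod_k|X_{ik}-x_k|^{-1}$, so that $M(B)\le|B|\sum_{i\le m}w_i(x)$. Fix the observations and a unit cube $E$. Let $E_i$ be the set of $x\in E$ with $\min_k|X_{ik}-x_k|\ge i^{-2}$. Then
\[
|E\setminus E_i|\le 2d\,i^{-2},\qquad \int_{E_i}w_i(x)\,dx\le(1+4\log i)^d .
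\]
So almost every $x\in E$ lies in all but finitely many $E_i$ and satisfies $\sum_{i\ge2}w_i(x)/\{i(\log i)^{d+2}\}<\infty$. By Fubini's theorem, for almost every $x$ this series converges with probability one. For large $m$, both $M(B)$ and $am|B|$ are then at most $m|B|(\log m)^{d+3}$ for all $B$.

If $B\not\subset B_0$, then $\|t\|>\delta/h_0=(\delta/c_0)\log\log m$. The last bound is therefore at most $N_h(2\|t\|)^de^{(d+3)c_0\|t\|/\delta}$. This is below $\epsilon N_he^{\|t\|^2/4}$ for large $m$, because $\delta/h_0\to\infty$.
\end{proof}

\subsection{Consistency of the density estimate}

We first check that the rodeo stops, with probability one, for each $x$ and each large $m$. If it did not, the active set would eventually be a fixed nonempty set $A$. At the start of a sweep the active bandwidths are equal, and their common value would tend to $0$. The numbers $\sum_{k\in A}(X_{ik}-x_k)^2$, $i\le m$, are almost surely distinct. In the first test of a sweep, the observation with the smallest one would then dominate both sums in \eqref{test}. So $S_h(\psi_j)^2/S_h(\psi_j^2)$ would tend to $1<\log m$, a contradiction.

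\begin{prop}\label{point}
For almost every $x$, $\hat f(x)\to f(x)$ with probability one as $m\to\infty$.
\end{prop}

\begin{proof}
Fix $x$ and a sample sequence for which Lemma \ref{count} holds and the rodeo stops for all large $m$. Let $\epsilon<1/8$ be small, and let $m$ be large. We show that $|\hat f(x)-a|\le C\epsilon$.

Each $g\in\{\phi,\psi_j,\psi_j^2\}$ is even in every coordinate and is a polynomial times $\phi$ or $\phi^2$. Hence
\[
g(u)=\int_{(0,\infty)^d}1_{Q_t}(u)\,\rho(t)\,dt,\qquad \rho=(-1)^d\partial_1\cdots\partial_d\,g,
\]
and $\rho(t)e^{\|t\|^2/4}$ is integrable. Integrating \eqref{eq:count} against $|\rho|$ gives
\begin{equation}\label{lln}
\Big|\frac{S_h(g)}{N_h}-a\int g\Big|\le C\epsilon
\qquad\text{whenever } N_h\ge\log m .
\end{equation}
With $g=\phi$, this finishes the proof if $N_{\hat h}\ge\log m$.

\smallskip
\noindent{\it Case 1: $a>0$.}
Initially $N_h=mh_0^d\ge\log m$. Suppose that $j$ is shrunk at some $h$ with $N_h\ge\log m$. Since $\int\psi_j=0$, \eqref{test} and \eqref{lln} give
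\[
(C\epsilon)^2N_h>\Big(a\int\psi_j^2-C\epsilon\Big)\log m .
\]
For small $\epsilon$, this implies $\gamma N_h\ge\log m$. The inequality $N_h\ge\log m$ thus survives every shrinkage, and so $N_{\hat h}\ge\log m$.

\smallskip
\noindent{\it Case 2: $a=0$.}
We claim that whenever $j$ is shrunk at $h$,
\begin{equation}\label{abs}
S_h(|\psi_j|)\le C\epsilon N_h .
\end{equation}
Set aside the $\ell=\lfloor\frac14\log m\rfloor$ observations with the smallest $\|U_i\|$. By the Cauchy--Schwarz inequality and \eqref{test}, their contribution to $S_h(|\psi_j|)$ is at most
\[
\sqrt{\ell\,S_h(\psi_j^2)}\le\tfrac12S_h(|\psi_j|).
\]
Since $\ell\ge\epsilon\log m$, \eqref{eq:count} shows that at most $\epsilon N_he^{r^2/4}$ of the other observations have $\|U_i\|\le r$. Also $|\psi_j(u)|\le C\int_{\|u\|}^\infty re^{-r^2/3}\,dr$. The other observations therefore contribute at most $C\epsilon N_h\int_0^\infty re^{-r^2/12}\,dr$, which proves \eqref{abs}.

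We may assume that $N_{\hat h}<\log m$. As $\gamma^dmh_0^d>\log m$, the last shrinkage came after the first sweep. Suppose that it shrank coordinate $j$ at $h$. Then $j$ was also shrunk in the preceding sweep, say at $h'$. We have
\[
\hat h\le h\le h'\ \text{ coordinatewise},\qquad h_j=\gamma h_j',\qquad N_h\le N_{h'}\le\gamma^{-2d}N_{\hat h}.
\]
For every real $v$, we have $1-\gamma^2\le|v^2-1|+|\gamma^2v^2-1|$. Take $v=(X_{ij}-x_j)/h_j$, and note that $\phi(U_i)$ is nondecreasing in each bandwidth. Summing over $i$ and using \eqref{abs} twice, we obtain
\[
(1-\gamma^2)S_{\hat h}(\phi)\le S_h(|\psi_j|)+S_{h'}(|\psi_j|)\le C\epsilon N_{\hat h}.
\]
Thus $0\le\hat f(x)\le C\epsilon$.
\end{proof}

\subsection{Convergence of the error rate}

\begin{proof}[Proof of Theorem \ref{main}]
The successive observations of Class $y$ are i.i.d.\ with density $f_y$, and $\hat p_y\to p_y$ by the strong law of large numbers. The estimates are jointly measurable in the data and $x$. Proposition \ref{point} and Fubini's theorem therefore show that, with probability one,
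\[
\hat p_y\hat f_y(x)\longrightarrow p_yf_y(x)\qquad\text{for every $y$ and almost every $x$.}
\]
There are finitely many classes, so at each such $x$ the label $\hat y(x)$ eventually maximizes $p_yf_y(x)$. Finally,
\[
L_n-L^\star=\int\Big\{\max_y p_yf_y(x)-p_{\hat y(x)}f_{\hat y(x)}(x)\Big\}\,dx .
\]
The integrand is eventually zero at almost every $x$, and it lies between $0$ and the density $\sum_yp_yf_y$. Dominated convergence completes the proof.
\end{proof}

\end{document}
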